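# The Cost of Privacy for All Streams in Fully Dynamic Triangle Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Andersson, Jain and Sivakumar count triangles in a fully dynamic graph stream of length $T$, with many updates per step, with error $O(\sqrt{kD/\rho}\,\log T)$ under $\rho$-zCDP. Their mechanism is private only among streams of degree at most $D$ and triangle contribution at most $k$. They ask whether the same accuracy is compatible with privacy for all streams.

We show that it is not. For $\rho\le1$, $4\le D\le k\le\sqrt T$ and sufficiently many vertices, privacy for all streams forces error $\Omega(\min\{D\sqrt{k/\rho}\,\log T,\ k\log^{3/2}T/\rho\})$. We give an online mechanism that matches this up to a constant whenever the second term is the smaller one.

We also treat the other standard privacy notions, for $\varepsilon\le1$ and again on sufficiently many vertices. Under $(\varepsilon,\delta)$-DP, the optimal error exceeds the restricted bound by a factor $\Theta(1+\Gamma/\sqrt D)$, where $\Gamma=\ln(1/\delta)/\varepsilon$, provided $\Gamma\le D\le k\le\sqrt T$ and $T^{-10}\le\delta\le1/T$. Under pure DP, for $k\ge2$, $D\ge4$ and $T\ge(kD)^4$, the error must be $\Omega(k^2D\log^{3/2}T/\varepsilon)$. This is a factor $kD$ above the restricted bound, and it is tight for offline mechanisms.

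## 1 Introduction

Under continual observation [DNPR10, CSS11], a mechanism publishes a statistic at every time step, and the whole sequence of outputs must be private. When edges can be both inserted and deleted, the worst-case error for triangle counting is polynomial in the stream length [RS25, RSWZ26]. Better guarantees therefore have to exploit some property of the stream.

**Bounded contribution.** Andersson, Jain and Sivakumar [AJS26] propose such a property. The *triangle contribution* of an edge is the total variation, over time, of the number of triangles containing it. Call a stream *$(D,k)$-bounded* if all degrees are always at most $D$ and all contributions are at most $k$. On these streams, their analysis of the square-root factorization gives error
$$\Big(\frac{\ln T}{\pi}+1.067\Big)\sqrt{\frac{kD}{2\rho}}.\tag{1}$$

**Restricted privacy.** The accompanying privacy guarantee compares two neighboring streams only when both are bounded. For distinct elements and degree counts, a truncation step removes the analogous restriction at no cost. For triangles, [AJS26] leave the following as their first open problem.

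> *Can a mechanism that is private on every stream achieve the error (1) on bounded streams?*

Under zCDP, the notion in which (1) is stated, the answer is no, even for mechanisms that see the whole stream in advance. Under approximate DP, the answer depends on how $\ln(1/\delta)/\varepsilon$ compares with $\sqrt D$.

## 2 Our Results

From now on, privacy means item-level edge privacy for all streams, and error means worst-case error over $(D,k)$-bounded streams.

Lower bounds are for the root mean squared error $\mathsf{MeanSE}$ and hold even for offline mechanisms. Except in Theorem 2.2, they assume that $T$ exceeds an absolute constant and that the number of vertices $n$ is large enough in terms of the other parameters. Our construction can need $n$ exponential in them. Upper bounds are for the larger measure $\mathsf{MaxSE}$ and hold for every $n$.

| Notion | Restricted privacy, from [AJS26] | Optimal error with privacy for all streams |
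|---|---|---|
| $\rho$-zCDP | $O\big(\sqrt{kD/\rho}\,\log T\big)$ | $\Theta\big(k\log^{3/2}T/\rho\big)$ if $D\ge\sqrt{k\log T/\rho}$ |
| $(\varepsilon,\delta)$-DP | $O\big(\sqrt{D}\sqrt{k\ln(1/\delta)}\,\log T/\varepsilon\big)$ | $\Theta\big((\sqrt D+\Gamma)\sqrt{k\ln(1/\delta)}\,\log T/\varepsilon\big)$ |
| $\varepsilon$-DP | $O\big(k\log^{3/2}T/\varepsilon\big)$ | $\Theta\big(k^2D\log^{3/2}T/\varepsilon\big)$ for offline mechanisms |

*Table 1. The last column holds in the parameter ranges of the theorems below.*

**Concentrated privacy.** Our main result rules out (1).

**Theorem 2.1.** *Let $0<\rho\le1$.*

*(a) If $4\le D\le k\le\sqrt T$, every $\rho$-zCDP mechanism has*
$$\mathsf{MeanSE}=\Omega\Big(\min\Big\{D\sqrt{k/\rho}\,\log T,\ \frac{k\log^{3/2}T}{\rho}\Big\}\Big).$$

*(b) If $\log T\le k\le T$, then for every $D$ there is an online $\rho$-zCDP mechanism with $\mathsf{MaxSE}=O(k\log^{3/2}T/\rho)$.*

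The ratio of (a) to (1) is unbounded whenever $D\to\infty$. The two parts match when $\sqrt{k\log T/\rho}\le D\le k\le\sqrt T$, so in that range the degree bound does not help. A polynomial gap also occurs on small graphs, so factors of $\log n$ cannot rescue (1).

**Theorem 2.2.** *Let $0<\rho\le1$, $D\ge11$ and $k=T\ge D^3$. On $O(T^2)$ vertices, every $\rho$-zCDP mechanism has $\mathsf{MeanSE}=\Omega(D\sqrt k)$.*

For $T=D^3$ and constant $\rho$, this is $\Omega(T^{5/6})$, while (1) is $O(T^{2/3}\log T)$.

**Approximate privacy.** Here the answer has a threshold.

**Theorem 2.3.** *Let $0<\varepsilon\le1$, $0<\delta\le1/T$ and $\Gamma=\ln(1/\delta)/\varepsilon$. Put*
$$\Phi=(\sqrt D+\Gamma)\,\frac{\sqrt{k\ln(1/\delta)}\,\log T}{\varepsilon}.$$

*(a) If $\Gamma\le D\le k\le\sqrt T$ and $\delta\ge T^{-10k/D}$, every $(\varepsilon,\delta)$-DP mechanism has $\mathsf{MeanSE}=\Omega(\Phi)$.*

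*(b) If $D\le k\le T$, there is an online $(\varepsilon,\delta)$-DP mechanism with $\mathsf{MaxSE}=O(\Phi)$. If also $\Gamma=o(\sqrt D)$, there is one with*
$$\mathsf{MaxSE}\le(1+o(1))\frac{\ln T}{\pi}\cdot\frac{\sqrt{2kD\ln(1/\delta)}}{\varepsilon}.$$

The last expression is what (1) becomes under the usual conversion from zCDP, including the leading constant.

**Pure privacy.** The gap is largest when $\delta=0$.

**Theorem 2.4.** *Let $0<\varepsilon\le1$, $k\ge2$, $D\ge4$ and $T\ge(kD)^4$.*

*(a) Every $\varepsilon$-DP mechanism has $\mathsf{MeanSE}=\Omega(k^2D\log^{3/2}T/\varepsilon)$.*

*(b) Some offline $\varepsilon$-DP mechanism has $\mathsf{MaxSE}=O(k^2D\log^{3/2}T/\varepsilon)$.*

Take $k=2$, $D=\lfloor T^{1/4}/2\rfloor$ and $\varepsilon=1$. Restricted privacy then allows polylogarithmic error, while privacy for all streams forces error $\Omega(T^{1/4})$.

## 3 Technical Overview

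**Cancellation between edges (Section 6).** Bounded streams are not closed under removing edges. We build a star with $2\ell$ spokes in which each spoke lies in exactly $\ell$ triangles at all times. At some times every triangle uses two spokes, and at the others every triangle uses one. The total count therefore jumps between $\ell^2$ and $2\ell^2$, and it can do so $\Theta(k)$ times without changing the count of any spoke. Removing all the spokes leaves a bounded stream with no triangles. Restricted privacy need not relate these two streams, because the streams between them need not be bounded. Privacy for all streams does relate them.

**From gadgets to error (Section 7).** We hide one extra group of gadgets among a random number of others. A martingale test then detects its jump times in the output of any mechanism that is too accurate.

**A stable estimator (Sections 8 and 9).** We measure the load of an edge in the norm to which the noise is calibrated, and we gradually reduce the weight of overloaded edges. Two edges lie in at most one common triple, so adding an edge changes every other load only slightly. The sensitivity of the estimator then grows linearly in a low-sensitivity measure $J$ of overload.

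For approximate DP, it suffices to stop when $J$ is large. Under zCDP, the event that we fail to stop cannot be ignored. We use a stopping rule that survives to a large level $J$ with probability $e^{-\Omega(\rho J^2)}$, together with Laplace noise whose privacy loss at that level is $O(\rho J)$.

## 4 Related Work

**Triangle counting under continual observation.** Raskhodnikova and Steiner [RS25] and Raskhodnikova, Sivakumar, Wagaman and Zavyalov [RSWZ26] determine the worst-case error under approximate DP in terms of $T$ and $n$, up to polylogarithmic factors, with one update per step. Their bounds do not involve triangle contribution. That parameter and the question we answer come from [AJS26], whose sensitivity theorem we use.

**Removing promises.** Jain, Smith and Wagaman [JSW24] remove a degree promise from insertion-only streams under approximate node privacy. They run propose-test-release [DL09] online, testing that few vertices have large degree. Our approximate-DP mechanism follows their plan with a different estimator.

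Borgs, Chayes, Smith and Zadik [BCSZ18] extend pure-DP algorithms offline from any set of inputs. Their hypothesis constrains pairs at every distance, whereas restricted privacy constrains only neighbors. Theorem 2.4 shows how much this difference matters here. Gaussian thresholds for the sparse vector technique were studied by Zhu and Wang [ZW20].

**Lower bounds for continual counting.** Harrison and Leeman [HL26] and Bairaktari, Dahl and Larsen [BDL26] prove tight bounds for ordinary continual counting. Lemma 7.2 is a many-block variant of the argument of [HL26], which combines a random input, a martingale score on a tree and group privacy. Obtaining $\sqrt{\ln(1/\delta)}$ from group privacy goes back to Steinke and Ullman [SU16]. The new ingredients in our lower bounds are the cancellation gadgets of Lemmas 6.3 and 6.4.

## 5 Preliminaries

A stream is a sequence $x=(G_1,\dots,G_T)$ of graphs on $n$ vertices, fixed in advance, with $G_0$ empty. *Removing* an edge deletes it from every $G_t$. Two streams are *neighbors* if one results from the other by removing one edge. To recover the update lists of [AJS26], give every vertex pair its own slot at each step.

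Let $f(x)[t]$ count the triangles of $G_t$, and let $\tau_e[t]$ count those containing $e$. We identify a vertex triple $\theta$ with its three pairs, and $\chi_\theta[t]$ indicates that it is a triangle of $G_t$. For $v\in\mathbb R^T$, write $\partial v[t]=v[t]-v[t-1]$ with $v[0]=0$. The contribution of $e$ is $\|\partial\tau_e\|_1$.

For a mechanism $\mathcal M$, $\mathsf{MaxSE}^2$ and $\mathsf{MeanSE}^2$ are the maximum and the mean over $t$ of $\mathbb E(\mathcal M(x)[t]-f(x)[t])^2$, each maximized over bounded $x$.

A mechanism is $\rho$-zCDP if its output laws on neighbors have Rényi divergence $\mathrm D_\alpha\le\rho\alpha$ for all $\alpha>1$. We use composition and the following facts from [BS16].

- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP. It also implies KL divergence at most $\rho g^2$ between inputs $g$ neighboring steps apart.
- Gaussian noise of variance $\Delta^2/(2\rho)$ gives $\rho$-zCDP for $\ell_2$ sensitivity $\Delta$.
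- A likelihood ratio in $[e^{-\varepsilon},e^\varepsilon]$ implies $\mathrm D_\alpha\le\min\{\varepsilon,\alpha\varepsilon^2/2\}$.

### 5.1 Factorizations

Let $\mathcal S_{D,k}$ be the set of integer vectors with $\ell_1$ norm at most $k$ and all interval sums in $[-D,D]$. On a bounded stream, every $\partial\tau_e$ lies in $\mathcal S_{D,k}$. Let $A$ be the lower-triangular all-ones matrix.

**Fact 5.1** ([AJS26, Theorem 3.1 and Section 8]). *The lower-triangular square root $\sqrt A$ has largest squared row norm $c_T\le\ln(T)/\pi+1.067$, and $\|\sqrt A\,v\|_2\le\sqrt{kDc_T}$ for all $v\in\mathcal S_{D,k}$.*

The *tree matrix* $R_{\rm tree}$ has as rows the indicators of the dyadic intervals inside $[1,T]$. It has $\Lambda=\lfloor\log_2T\rfloor+1$ levels, and each prefix is a disjoint union of at most $\Lambda$ of its intervals. Summing level by level gives, for $v\in\mathcal S_{D,k}$,
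$$\|R_{\rm tree}v\|_1\le k\Lambda,\qquad\|R_{\rm tree}v\|_2^2\le k\min\{D,k\}\Lambda.\tag{2}$$

**Claim 5.2.** *On a bounded stream, each $\chi_\theta$ changes at most $3k$ times.*

*Proof.* When $\chi_\theta$ changes, some $e\in\theta$ is inserted or deleted, and $\tau_e$ moves between zero and a positive value. This happens at most $k$ times for each of the three edges. ∎

## 6 Gadgets

Given $K\le T/4$, let $h=\lfloor\log_2(T/K)\rfloor$. Divide the first $K2^h$ steps into $K$ *blocks* of length $2^h$. For $U\in\{0,\dots,2^h-1\}^K$, let $q_U\in\{0,1\}^T$ equal $1$ at positions $U_i,\dots,2^h-1$ of each block $i$, and $0$ elsewhere. Then $\|\partial q_U\|_1\le2K$.

**Definition 6.1.** A *$(K,p,a)$-gadget* assigns to each $U$ a stream with $p$ *secret* edges. We call this stream *on*, and we call it *off* once the secret edges are removed. Both versions must be $(D,k)$-bounded, and
$$f(\text{on})-f(\text{off})=a\,q_U+f_0$$
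for a vector $f_0$ that does not depend on $U$.

The first gadget uses no cancellation and accounts for the term $\sqrt{kD}$.

**Lemma 6.2.** *If $2\le D\le k$, there is a $(\lfloor k/D\rfloor,1,\lfloor D/2\rfloor)$-gadget.*

*Proof.* The secret edge is always present. When $q_U[t]=1$, join both its ends to the same $a=\lfloor D/2\rfloor$ other vertices. Degrees are at most $a+1\le D$, and contributions are at most $2Ka\le k$. The count is $aq_U$ when on and zero when off. ∎

**Lemma 6.3 (Hub).** *For every integer $1\le\ell\le\min\{D,k\}/4$, there is a $(\lfloor k/3\rfloor,2\ell,\ell^2)$-gadget.*

*Proof.* Take a vertex $o$ and disjoint sets $W_1,W_2,C_1,\dots,C_K$ of $\ell$ further vertices each. The secret edges are the $2\ell$ *spokes* from $o$ to $W_1\cup W_2$, and they are always present. The other edges at time $t$ are as follows.

- If $q_U[t]=0$, all edges between $W_1$ and $W_2$.
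- If $q_U[t]=1$ and $t$ is in block $i$, all edges between $C_i$ and $\{o\}\cup W_1\cup W_2$.

Degrees are at most $3\ell$. Without the spokes each graph is bipartite, so the off stream has no triangles. The on stream has $\ell^2(1+q_U[t])$ triangles, and its contributions are bounded as follows.

| Edge | Triangles containing it | Contribution at most |
|---|---|---|
| spoke | $\ell$ at all times | $\ell$ |
| $W_1$ to $W_2$ | $1-q_U[t]$ | $2K+1$ |
| $o$ to $C_i$ | $2\ell$ on one interval, otherwise $0$ | $4\ell$ |
| $W_1\cup W_2$ to $C_i$ | $1$ on one interval, otherwise $0$ | $2$ |

Each entry of the last column is at most $k$. ∎

For pure privacy we want as many jumps per secret edge as possible. We get them by letting each spoke meet $\Theta(kD)$ others over time.

**Lemma 6.4 (Sweep).** *Let $\mu=\lfloor k/2\rfloor\ge1$ and $\ell=\lfloor D/4\rfloor\ge1$. There is a $(\mu^3\ell^2,2\mu\ell,1)$-gadget.*

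*Proof.* Let $W_1$ and $W_2$ each consist of $\mu$ groups of $\ell$ vertices. The secret edges are the spokes joining them to $o$.

Divide the blocks into $\mu^2$ *epochs*, one for each choice of a group from $W_1$ and a group from $W_2$. During an epoch, only the $2\ell$ spokes to those two groups are present. Divide each epoch into $\ell^2$ *rounds* of $\mu$ blocks, one for each pair $(v,w)$ across the two groups. After the last block the graph is empty.

In each round, every present spoke gets a fresh helper vertex joined to both its ends. At times with $q_U[t]=0$, replace the four helper edges of $ov$ and $ow$ by the edge $vw$.

Degrees are at most $4\ell$, and the off stream has no triangles. In the on stream, every present edge lies in exactly one triangle. A spoke is present in $\mu$ epochs. Any other edge is present in a single round, on at most one interval per block. So all contributions are at most $2\mu\le k$. Within the blocks, the count is $2\ell-1+q_U[t]$. ∎

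## 7 Lower Bounds

### 7.1 From Gadgets to Error

We need only one consequence of privacy. Consider any finitely supported random triple $(\xi,x^+,x)$, where $x$ results from $x^+$ by removing at most $g$ edges. Call $\mathcal M$ *$(g,L)$-hiding* if, for every such triple and every event $\mathcal E$,
$$\Pr[(\xi,\mathcal M(x^+))\in\mathcal E]\ge\tfrac1{13}\quad\Longrightarrow\quad\Pr[(\xi,\mathcal M(x))\in\mathcal E]\ge e^{-L}.$$

**Claim 7.1.** *A $\rho$-zCDP mechanism is $(g,13(\rho g^2+1))$-hiding. An $(\varepsilon,\delta)$-DP mechanism is $(g,g\varepsilon+4)$-hiding if $ge^{g\varepsilon}\delta\le1/26$.*

*Proof.* Call the two probabilities $P^+$ and $P$. Under zCDP, convexity and data processing for KL divergence give $P^+\ln(1/P)-\ln2\le\rho g^2$. Under approximate DP, group privacy gives $P^+\le e^{g\varepsilon}P+ge^{g\varepsilon}\delta$. Both statements follow. ∎

**Lemma 7.2.** *Suppose that a $(K,p,a)$-gadget exists and that $\mathcal M$ is $(g,L)$-hiding, with $g\ge p$ and $1\le L\le K(h-1)/2048$. On sufficiently many vertices,*
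$$\mathsf{MeanSE}\ge\frac{\lfloor g/p\rfloor\,a\,(h-1)}{1000}\sqrt{\frac KL}.$$

*Proof.* Put $m=K(h-1)$ and $\bar a=\lfloor g/p\rfloor a$. Let $U$ be uniform.

**The score.** For $0\le j\le h-2$, let $I_{ij}$ be the dyadic subinterval of block $i$ that has length $2^{h-j}$ and contains position $U_i$. For $y\in\mathbb R^T$, let $\psi_{ij}(y)$ be the mean of $y$ on the right half of $I_{ij}$ minus its mean on the left half. Let $\sigma_{ij}=1$ if $U_i$ lies in one of the two middle quarters of $I_{ij}$, and $\sigma_{ij}=-1$ otherwise. Define
$$S(U,y)=\sum_{i,j}\sigma_{ij}\psi_{ij}(y),\qquad Q(U,y)=\sum_{i,j}\psi_{ij}(y)^2.$$

Fix $y$ and order the terms lexicographically. The coefficient $\psi_{ij}(y)$ and all earlier terms are determined by the earlier blocks and the first $j+1$ bits of $U_i$. The sign $\sigma_{ij}$ records whether bits $j+1$ and $j+2$ differ, so it is uniform given these.

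Hence $\mathbb ES^2=\mathbb EQ$. Also $\mathbb Ee^{\lambda S-\lambda^2Q/2}\le1$ for all $\lambda$, because $\cosh z\le e^{z^2/2}$. Taking $\lambda=s_0/q_0$ gives, for $s_0,q_0>0$,
$$\Pr[S(U,y)\ge s_0,\ Q(U,y)\le q_0]\le e^{-s_0^2/(2q_0)}.\tag{3}$$

A dyadic interval $I$ is selected with probability $|I|/2^h$, and its $\psi^2$ is $4/|I|$ times the squared Haar coefficient of $y$ at $I$. By Bessel's inequality,
$$\mathbb ES(U,y)^2=\mathbb EQ(U,y)\le4\|y\|_2^2/2^h.\tag{4}$$

Now evaluate the score at $q_U$. If $U_i$ has offset $u$ in $I=I_{ij}$, then $\psi_{ij}(q_U)=2\min\{u,|I|-u\}/|I|$. Moving $u$ by $|I|/4$, from an outer quarter into the adjacent middle quarter, raises this by $1/2$. So each term of $S(U,q_U)$ has mean $1/4$. Since $S(U,q_U)\le m$, we obtain
$$\Pr[S(U,q_U)\ge m/8]\ge1/7,\qquad Q(U,q_U)\le m.\tag{5}$$

**The input.** For every possible value $U'$, take $50$ *bundles*, each made of $\lfloor g/p\rfloor$ copies of the gadget for $U'$. All copies are vertex-disjoint. Draw $X_{U'}$ uniformly from $\{0,\dots,49\}$, independently of each other and of $U$.

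In the stream $x$, the first $X_{U'}$ bundles of each type $U'$ are on and the rest are off. The stream $x^+$ has one more bundle of type $U$ on. Both streams are bounded, and $f(x^+)-f(x)=\bar aq_U+\bar f_0$, where $\bar f_0=\lfloor g/p\rfloor f_0$.

**The test.** Let $\xi=(U,X)$ and $V=8K\,\mathsf{MeanSE}^2/\bar a^2$. Given an output $\hat f$, put $y=(\hat f-f(x)-\bar f_0)/\bar a$. The event $\mathcal E$ is
$$S(U,y)\ge m/16\quad\text{and}\quad Q(U,y)\le2m+100V.$$

If $\hat f=\mathcal M(x)$, then $y$ is independent of $U$. By (3),
$$\Pr[\mathcal E]\le\exp\Big(-\frac{m^2}{512(2m+100V)}\Big).\tag{6}$$

If $\hat f=\mathcal M(x^+)$, then $y=q_U+Z$ with $Z=(\mathcal M(x^+)-f(x^+))/\bar a$. Given $U$, the laws of $x^+$ and $x$ are within total variation distance $1/50$. So $(U,Z)$ is within $1/50$ of $(U,Z')$, where $Z'=(\mathcal M(x)-f(x))/\bar a$ is independent of $U$. By (4) and $T<2K2^h$, both $\mathbb ES(U,Z')^2$ and $\mathbb EQ(U,Z')$ are at most $V$.

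We claim that $V\ge m^2/(102400L)$. This is immediate if $V>m^2/12800$, so assume otherwise. By Markov's inequality, the events $|S(U,Z')|>m/16$ and $Q(U,Z')>50V$ each have probability at most $1/50$. Now $S$ is linear in $y$, and $Q(U,y)\le2Q(U,q_U)+2Q(U,Z)$. Together with (5), this shows that on input $x^+$,
$$\Pr[\mathcal E]\ge\tfrac17-\tfrac3{50}>\tfrac1{13}.$$

The hiding property and (6) then give
$$100V\ge\frac{m^2}{512L}-2m\ge\frac{m^2}{1024L},$$
where the last step uses $L\le m/2048$. This proves the claim, and the lemma follows from the definition of $V$. ∎

### 7.2 Error Bounds

Below, $c$ is a small absolute constant and $T$ is large in terms of $c$. In every application $K\le T^{3/4}$, so $h=\Theta(\log T)$. Also $L=O(cK\log T)$ in every application, so the condition on $L$ in Lemma 7.2 holds.

*Proof of Theorem 2.1(a).* Take $g=\lfloor c\sqrt{k\ln T/\rho}\rfloor$, so that Claim 7.1 gives $L=\Theta(c^2k\log T)$. Use the hub with $\ell=\lfloor\min\{g/2,D/4\}\rfloor$. Then $\lfloor g/p\rfloor a\ge g\ell/4$. Lemma 7.2 gives error
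$$\Omega\big(g\ell\sqrt{\log T}\big)=\Omega\big(\min\{gD,g^2\}\sqrt{\log T}\big),$$
which is the stated bound. ∎

*Proof of Theorem 2.3(a).* Take $g=\lfloor c\Gamma\rfloor$, which is at least $2$ because $\Gamma\ge\ln T$. For $c\le1/4$, we have $ge^{g\varepsilon}\delta\le\sqrt T\,\delta^{3/4}\le T^{-1/4}$. So Claim 7.1 applies, with $L=\Theta(c\ln(1/\delta))=O(c(k/D)\log T)$.

The gadget of Lemma 6.2 gives error $\Omega(g\sqrt{kD/L}\,\log T)$. The hub with $\ell=\lfloor g/2\rfloor$ gives $\Omega(g^2\sqrt{k/L}\,\log T)$. Since $g/\sqrt L=\Theta(\sqrt{\ln(1/\delta)}/\varepsilon)$, these are the two terms of $\Phi$. ∎

*Proof of Theorem 2.4(a).* Use the sweep, and take $g=\lfloor cK\ln T/\varepsilon\rfloor\ge p$. Then $L=\Theta(cK\log T)$. The error is $\Omega((K/p)\log^{3/2}T/\varepsilon)$, and $K/p=\mu^2\ell/2=\Omega(k^2D)$. ∎

### 7.3 A Small Hard Instance

Here the secret is the set of times at which the spokes are present. We recover it by Hadamard decoding, as in [DY08].

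*Proof of Theorem 2.2.* Let $\ell=\lfloor D/11\rfloor$ and $r=600\ell^2$, so that $2\ell r\le k$. Let $m\ge2$ be the largest power of two with $mr\le T$. Use $r$ phases of $m$ steps, followed by empty graphs. Let $\phi_1,\dots,\phi_{m-1}$ be the nonconstant columns of the Sylvester–Hadamard matrix of order $m$.

Take $m-1$ disjoint hubs as in Lemma 6.3, with three changes.

- Hub $i$ follows the signal $(1+\phi_i)/2$ in every phase.
- It uses a fresh set $C$ at every step.
- Its spokes are present in phase $j$ exactly when an independent uniform bit $s_{ij}$ equals $1$.

Spokes have contribution at most $2\ell r$, and other edges at a center have contribution at most $4\ell$. Each remaining edge lies in at most one triangle at a time, so its contribution is at most $T=k$. The stream is therefore bounded, and it has $O(m\ell T)=O(T^2)$ vertices.

The vector of counts in phase $j$ is $\ell^2\sum_is_{ij}(3+\phi_i)/2$. Estimate $s_{ij}$ by taking the inner product of that phase's outputs with $2\phi_i/(\ell^2m)$ and rounding. By orthogonality, the expected number of wrong bits is at most
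$$\frac{16T\,\mathsf{MeanSE}^2}{\ell^4m}\le\frac{32r\,\mathsf{MeanSE}^2}{\ell^4}.$$

Suppose $\mathsf{MeanSE}^2\le\ell^4(m-1)/256$. Then some hub has at most $r/8$ wrong bits in expectation, and so at most $r/4$ with probability at least $1/2$.

Removing that hub's $2\ell$ spokes makes the stream independent of its bits. By Hoeffding's inequality, the same event then has probability at most $e^{-r/8}=e^{-75\ell^2}$. This contradicts Claim 7.1, which gives $L\le65\ell^2$. Hence $\mathsf{MeanSE}=\Omega(\ell^2\sqrt m)=\Omega(D\sqrt k)$. ∎

## 8 A Stable Estimator

Let $R$ be a matrix with $T$ columns. Assume that each row $j$ has a time $t(j)$ and vanishes on later columns. For a set of times $I$, let $z|_I$ be the vector $z$ with all rows of other times set to zero.

Fix a norm $\|\cdot\|$ that is nondecreasing in the absolute value of each coordinate, and a number $b$, such that
$$\|Rv\|\le1\ \text{ for }v\in\mathcal S_{1,3k},\qquad\|Rv\|\le b\ \text{ for }v\in\mathcal S_{D,k}.\tag{7}$$
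Fix also an integer $H\ge1$ and a real $\kappa\ge1$. On an arbitrary stream, compute the following quantities online.

1. **Triples.** Let $\tilde\chi_\theta$ follow $\chi_\theta$ through its first $3k$ changes and then stay constant. Put $z_\theta=R\,\partial\tilde\chi_\theta$, so that $\|z_\theta\|\le1$.
2. **Loads.** Put $Z_e=\sum_{\theta\ni e}z_\theta$ and $N_e(t)=\|Z_e|_{[1,t]}\|$.
3. **Overload.** Let $J(t)$ be the least integer $i\ge0$ such that at most $i$ edges have $N_e(t)>b+i$. Put $u(t)=\max\{H,J(t)\}$.
4. **Weights.** Let $w_e(t)$ be $1-\dfrac{N_e(t)-b-2u(t)}{\kappa u(t)}$, clipped to $[0,1]$.
5. **Estimate.** Put $F[j]=\sum_\theta z_\theta[j]\prod_{e\in\theta}w_e(t(j))$.

**Theorem 8.1.** *On a bounded stream, $J\equiv0$ and $F=R\,\partial f(x)$. For arbitrary neighbors $x,x'$, with primes marking the quantities for $x'$, the following hold.*

*(i) $J$ is nondecreasing, and $|J(t)-J'(t)|\le1$.*

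*(ii) If $J(t),J'(t)\le H$, then $\|(F-F')|_{[1,t]}\|\le(1+4/\kappa)(b+10\kappa H)$.*

*(iii) If $\kappa=1$ and $H\ge b$, then $\|(F-F')|_{[1,t]}\|\le374\min\{u(t),u'(t)\}$.*

*Proof.* On a bounded stream, Claim 5.2 gives $\tilde\chi_\theta=\chi_\theta$. By (7), all loads are at most $b$. So $J\equiv0$ and all weights are $1$.

By symmetry, let $x$ result from $x'$ by removing $e^*$. Then $z_\theta=0$ if $e^*\in\theta$, and $z_\theta=z'_\theta$ otherwise. An edge $e\ne e^*$ shares at most one triple with $e^*$, so $|N_e(t)-N'_e(t)|\le1$.

If at most $i$ loads exceed $b+i$ in one stream, it follows that at most $i+1$ loads exceed $b+i+1$ in the other. Loads are also nondecreasing in $t$. This proves (i).

**One window.** Let $I$ be an interval of times on which $g\le u,u'\le2g$. As a function of $(N,u)$ with $u\ge g$, the weight is $1/(\kappa g)$-Lipschitz in $N$ and $(2+\kappa)/(\kappa g)$-Lipschitz in $u$. So for $e\ne e^*$, we have $|w_e-w'_e|\le\eta$ on $I$ with $\eta=4/g$. If $u=u'$ on $I$, we may take $\eta=1/(\kappa g)$. We claim that
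$$\|(F-F')|_I\|\le(1+4g\eta)(b+10\kappa g).\tag{8}$$

Call $e\ne e^*$ *heavy* if $w_e$ or $w'_e$ is below $1$ somewhere on $I$. At the end of $I$, a heavy edge has load above $b+2g$ in one of the streams. Since $J,J'\le2g$ at that time, there are at most $4g$ heavy edges.

The triples containing $e^*$ contribute to $F'-F$ the vector
$$w'_{e^*}\sum_{\theta\ni e^*}z'_\theta\prod_{e\in\theta\setminus\{e^*\}}w'_e,$$
where weights act row by row. On $I$, the product can differ from $1$ only for the at most $4g$ triples that contain a heavy edge. Replacing all products by $1$ thus changes the restriction to $I$ by norm at most $4g$, and leaves $w'_{e^*}Z'_{e^*}$.

At the last time in $I$ with $w'_{e^*}>0$, if there is one, the load $N'_{e^*}$ is at most $b+(4+2\kappa)g$. So these triples contribute norm at most $b+(8+2\kappa)g\le b+10\kappa g$.

For the remaining triples, change the weights of the heavy edges from $w$ to $w'$ one edge at a time. The step for $e$ contributes
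$$(w'_e-w_e)\sum_{\theta\ni e}z_\theta\,\pi_\theta,$$
where $\pi_\theta\in[0,1]$ is the product of the other two current weights. At most $4g-1$ triples with $z_\theta\ne0$ have $\pi_\theta\ne1$ somewhere on $I$. At the last time in $I$ when $w_e$ or $w'_e$ is positive, $N_e\le b+(4+2\kappa)g+1$. So this step has norm at most $\eta(b+10\kappa g)$ on $I$. Summing over the heavy edges proves (8).

**All windows.** For (ii), apply (8) with $I=[1,t]$, $g=H$ and $\eta=1/(\kappa H)$.

For (iii), split $[1,t]$ into the intervals on which $\min\{u,u'\}\in[g,2g)$, for $g=H,2H,4H,\dots$. By (i) and integrality, $u,u'\le2g$ on each of them. By (8), each contributes at most $17\cdot11g=187g$. The values of $g$ that occur sum to at most $2\min\{u(t),u'(t)\}$. ∎

## 9 Mechanisms

Both online mechanisms release a noisy version of $F$ until a private test on $J$ stops them. From the stopping time onward they use a fallback.

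**The fallback.** At each step, compute the maximum of $\sum_\theta y_\theta$ over weights $y_\theta\in[0,1]$ on the triangles of $G_t$, subject to $\sum_{\theta\ni e}y_\theta\le k$ for every edge $e$. This standard proxy [KNRS13, RSWZ26] changes by at most $k$ when an edge is removed, and it is exact on bounded streams. Add independent Laplace noise of scale $kT/\varepsilon_0$ at each step. The result is $\varepsilon_0$-DP.

If the test stops on a bounded stream with probability at most $\beta$, the fallback adds at most $2\beta k^2T^2/\varepsilon_0^2$ to the expected squared error at each step.

### 9.1 Approximate Privacy

*Proof of Theorem 2.3(b).* For $\gamma\in[1/T,1/2]$, set
$$\varepsilon_0=\frac{\gamma\varepsilon}2,\qquad\beta=\frac{\delta}{8T^6},\qquad H=\Big\lceil\frac{16}{\varepsilon_0}\ln\frac{T+1}\beta\Big\rceil=O(\Gamma/\gamma),\qquad\kappa=\frac1\gamma.$$
Define $\rho$ by $\rho+2\sqrt{\rho\ln(2/\delta)}=(1-\gamma)\varepsilon$. Take $R=\sqrt A$, $\|z\|=\|z\|_2/\sqrt{3kc_T}$ and $b=\sqrt{D/3}$. Fact 5.1 gives (7).

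Add Gaussian noise of variance $\Delta^2/(2\rho)$ to each entry of $F$, where
$$\Delta=\sqrt{3kc_T}\,(1+4\gamma)(b+10H/\gamma).$$
Multiply by $\sqrt A$ to obtain the outputs.

Stop at the first $t$ with $J(t)+\nu_t\ge H/2+\zeta$, where $\zeta\sim\mathrm{Lap}(2/\varepsilon_0)$ and $\nu_t\sim\mathrm{Lap}(4/\varepsilon_0)$ are independent. This is AboveThreshold, which is $\varepsilon_0$-DP for queries of sensitivity one [DR14, Theorem 3.23]. Except with probability $\beta$, all its noise variables have magnitude below $H/4$. In that case it does not stop while $J=0$, and it has stopped once $J\ge H$.

**Privacy.** Fix two neighbors. Let $t_0$ be the last time with $J,J'\le H$, or $0$ if there is none. Consider the variant that is forced to stop by time $t_0+1$. Its output is a function of the test, the fallback and the noisy $F|_{[1,t_0]}$. By Theorem 8.1(ii) and composition, it is $(\varepsilon,\delta/2)$-indistinguishable on this pair.

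If $t_0<T$, both overloads are at least $H$ at time $t_0+1$. So on either stream, the variant differs from the real mechanism with probability at most $\beta$. Finally, $\delta/2+(1+e^\varepsilon)\beta\le\delta$.

**Accuracy.** On bounded streams $\sqrt A\,F=f(x)$, and the fallback adds at most $1/\varepsilon^2$ to the squared error. Therefore
$$\mathsf{MaxSE}\le c_T\sqrt{\frac k{2\rho}}\,(1+4\gamma)\big(\sqrt D+O(\Gamma/\gamma^2)\big)+\frac1\varepsilon.$$
Here $\rho=(1-o(1))(1-\gamma)^2\varepsilon^2/(4\ln(1/\delta))$ as $T\to\infty$. Taking $\gamma=1/2$ gives $O(\Phi)$. When $\Gamma=o(\sqrt D)$, taking $\gamma=(\Gamma/\sqrt D)^{1/3}$ gives the stated leading constant. ∎

### 9.2 Concentrated Privacy

The following lemma handles Rényi orders close to $1$.

**Lemma 9.1.** *Let $\rho\le1$. Suppose that $\mathrm D_\alpha(P\|P')$ and $\mathrm D_\alpha(P'\|P)$ are $O(\sqrt\rho+\alpha\rho)$, uniformly in $\alpha>1$. Then both are $O(\alpha\rho)$.*

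*Proof.* Let $s=1/\sqrt\rho$. The claim is immediate for $\alpha\ge s$.

The two laws are mutually absolutely continuous. Put $Y=\ln(dP/dP')$ and $\Psi(a)=\mathbb E_Pe^{aY}$, so that $\Psi(-1)=\Psi(0)=1$. The hypothesis gives $\Psi(\pm2s)=O(1)$. Since $Y^2\le2s^{-2}e^{s|Y|}$, we get $\Psi''=O(\rho)$ on $[-s,s]$.

Linear interpolation at $-1$ and $0$, with its remainder term, gives $\Psi(a)\le1+O(\rho)\,a(a+1)$ for $0<a\le s$. Hence $\mathrm D_{1+a}(P\|P')=a^{-1}\ln\Psi(a)=O((1+a)\rho)$. The other direction is symmetric. ∎

*Proof of Theorem 2.1(b).* It suffices to obtain $O(\rho)$-zCDP, since we can then rescale $\rho$. Take $R=R_{\rm tree}$, with $t(j)$ the right endpoint of interval $j$. Take
$$\|z\|=\max\Big\{\frac{\|z\|_1}{3k\Lambda},\frac{\|z\|_2}{\sqrt{3k\Lambda}}\Big\},\qquad b=\sqrt k,\qquad\kappa=1.$$
Then (2) gives (7). Set
$$s=1/\sqrt\rho,\qquad B=20s\ln T,\qquad H=\lceil B+\sqrt k\,\rceil,\qquad\lambda=k\Lambda/\rho+H\sqrt{k\Lambda/\rho}.$$

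Draw $\zeta\sim\mathcal N(0,s^2)$ and independent exponential variables $\nu_t\ge0$ of mean $s$. Let $t^*$ be the first time with $J(t)+\nu_t>B+\zeta$, or $T+1$ if there is none. Release $F[j]+\mathrm{Lap}(\lambda)$ for the rows with $t(j)<t^*$, and answer each prefix by summing at most $\Lambda$ of them. Run the fallback with $\varepsilon_0=\sqrt\rho$, which costs $\rho/2$ in zCDP.

**Accuracy.** On a bounded stream, stopping requires $\zeta<-B/2$ or some $\nu_t>B/2$. This has probability at most $2T^{-9}$, so the fallback's contribution is negligible. Since $k\ge\log T$, we have $\lambda=O(k\Lambda/\rho)$. The error is $O(\lambda\sqrt\Lambda)=O(k\log^{3/2}T/\rho)$.

**Privacy.** Let $x,x'$ be neighbors, in either order. Let $P,P'$ be the corresponding joint laws of $t^*$ and the released rows. We additionally reveal a variable $\omega$, equal to $\zeta$ on input $x$ and to $\zeta-1$ on input $x'$. This can only increase the divergence. We bound three factors.

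First, the likelihood ratio of $\omega$ is $e^{\rho(\omega+1/2)}$.

Second, fix $\omega$. Step $t$ is survived on $x$ when $\nu_t\le B+\omega-J(t)$. On $x'$ the cutoff is $B+\omega+1-J'(t)$, which is larger by an amount in $[0,2]$. So survival is at least as likely on $x'$, and stopping is at most $e^{2/s}$ times as likely on $x$. Every value of $t^*$ therefore has conditional likelihood ratio at most $e^{2\sqrt\rho}$.

Third, fix a pair $(\omega,t^*)$ that is possible on $x$, and put $v=(F-F')|_{[1,t^*-1]}$. If $t^*=1$, then $v=0$. Otherwise $J(t^*-1)\le B+\omega$, because $\nu_{t^*-1}\ge0$. In both cases Theorem 8.1(iii) gives $\|v\|\le374(H+|\omega|)$. The conditional divergence of the released rows is at most
$$\min\Big\{\frac{\alpha\|v\|_2^2}{2\lambda^2},\ \frac{\|v\|_1}{\lambda}\Big\}.$$
If $|\omega|\le H$, the first expression is $O(\alpha\rho)$. If $|\omega|>H$, the second is $O(\rho|\omega|)$.

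Combining the three factors gives, for an absolute constant $C$,
$$e^{(\alpha-1)\mathrm D_\alpha(P\|P')}\le\mathbb E_{\omega\sim\mathcal N(0,s^2)}\exp\big(C(\alpha-1)(\sqrt\rho+\alpha\rho+\rho|\omega|)\big).$$
For $a\ge0$, we have $\mathbb Ee^{a|\omega|}=2\Pr[\mathcal N(0,1)\le as]\,e^{a^2s^2/2}\le e^{as+a^2s^2/2}$. Taking $a=C(\alpha-1)\rho$ yields $\mathrm D_\alpha(P\|P')=O(\sqrt\rho+\alpha\rho)$. Lemma 9.1 and composition with the fallback finish the proof. ∎

### 9.3 Pure Privacy

The sweep is extremal up to a constant, in the following sense. Let $\operatorname{dist}(x,x')$ be the number of edges whose histories differ between two streams.

**Lemma 9.2.** *If $x$ and $x'$ are bounded, then $\|\partial f(x)-\partial f(x')\|_1\le26k^2D\operatorname{dist}(x,x')$.*

*Proof.* Let $E^*$ be the set of edges whose histories differ, and let $p=|E^*|$. Triangles that avoid $E^*$ cancel. In either stream, the number of triangles meeting $E^*$ is
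$$\sum_{e\in E^*}\tau_e-\sum_\theta\max\{|\theta\cap E^*|-1,0\}\,\chi_\theta.$$
The first sum has total variation at most $kp$.

Call $e$ *active* when $\tau_e>0$. Each edge becomes active at most $k$ times. A nonzero term of the second sum is determined by two adjacent edges of $E^*$ that are at some time both active. At the first such time, one of them has just become active, and the other is among its fewer than $2D$ adjacent present edges.

So there are at most $2kDp$ nonzero terms. By Claim 5.2, each has variation at most $6k$. The total for each stream is at most $13k^2Dp$. ∎

*Proof of Theorem 2.4(b).* For a bounded stream $y$, let $p_y$ be the density of $R_{\rm tree}\,\partial f(y)$ plus independent Laplace noise of scale $52k^2D\Lambda/\varepsilon$. Lemma 9.2 gives $p_y\le e^{\varepsilon\operatorname{dist}(y,y')/2}p_{y'}$ for all bounded $y,y'$.

Following [BCSZ18], on an arbitrary input $x$, sample from the density proportional to $\min_ye^{\varepsilon\operatorname{dist}(x,y)/2}p_y$, where $y$ ranges over bounded streams. This function and its integral each change by a factor of at most $e^{\varepsilon/2}$ between neighbors, so the mechanism is $\varepsilon$-DP. When $x$ is bounded, the minimum equals $p_x$. Summing at most $\Lambda$ rows per prefix gives the stated error. ∎

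## 10 Conclusion

The restricted triangle-counting bound of [AJS26] cannot in general be extended to all streams under concentrated or pure privacy. Under approximate privacy, in the range of Theorem 2.3(a), it extends with constant loss exactly when $\ln(1/\delta)/\varepsilon=O(\sqrt D)$. Three questions remain.

**Small degrees under zCDP.** For $D\ll\sqrt{k\log T/\rho}$, the two parts of Theorem 2.1 do not match.

**Online pure privacy.** Theorem 2.4(a) applies to online mechanisms, but our matching mechanism is offline and inefficient.

**Smaller graphs and single updates.** The tight lower bounds use very many vertices, so better bounds depending on $\log n$ may exist outside the range of Theorem 2.2. The hub and the sweep also rely on simultaneous insertions and deletions, which the model of [AJS26] allows. We prove no separation for streams with one update per step.

## References

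- [AJS26] J. D. Andersson, P. Jain, S. Sivakumar. Improved accuracy for private continual cardinality estimation in fully dynamic streams via matrix factorization. arXiv:2601.02257.
- [BCSZ18] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv:1810.12518.
- [BDL26] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876.
- [BS16] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
- [CSS11] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
- [DL09] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
- [DNPR10] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
- [DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
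- [DY08] C. Dwork, S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO 2008.
- [HL26] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.
- [JSW24] P. Jain, A. Smith, C. Wagaman. Time-aware projections: truly node-private graph statistics under continual observation. arXiv:2403.04630.
- [KNRS13] S. Kasiviswanathan, K. Nissim, S. Raskhodnikova, A. Smith. Analyzing graphs with node differential privacy. TCC 2013.
- [RS25] S. Raskhodnikova, T. A. Steiner. Fully dynamic algorithms for graph databases with edge differential privacy. PODS 2025.
- [RSWZ26] S. Raskhodnikova, S. Sivakumar, C. Wagaman, A. Zavyalov. Optimal edge-differentially private triangle counting in fully dynamic graph streams. arXiv:2612.25823.
- [SU16] T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.
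- [ZW20] Y. Zhu, Y.-X. Wang. Improving sparse vector technique with Rényi differential privacy. NeurIPS 2020.
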